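# The price of a sparse channel inverse: a double-logarithmic law for random Rayleigh multipath

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mileounis, Babadi, Kalouptsidis and Tarokh observed that a sparse channel whose current input enters linearly has an equally sparse exact inverse. We determine what sparsity of the inverse costs in noise. The channel has $s$ Rayleigh paths with independent uniform delays below $M$, Gaussian symbols, and signal-to-noise ratio $\rho$. The equalizer knows the channel and all past symbols, and may compute any function of $t$ adaptively chosen received samples. Fix an integer $K\ge1$ and $\theta>0$. If $s^{2K-1}\le t\le s^{-\theta}\min(s^{2K+1},M)$ and $\rho\to\infty$ with $\rho=s^{o(1)}$, then the best output signal-to-interference-plus-noise ratio is $(1+o(1))(\ln\rho)^K/K!$ in probability. Without a limit on $t$ it is of order $\rho$. If $\rho\to\infty$, $s\ge\rho^4$ and $\rho^3\le M\le s^{O(1)}$, any fixed fraction of the unrestricted rate requires more than $M/\rho^3$ samples. If $t\le s^{O(1)}$, $M\ge ts^3$ and $\rho\ge s\to\infty$, the exact sparse inverse is optimal up to a factor $s^{o(1)}$.

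**Index Terms**—Sparse channels, channel inversion, decision-feedback equalizers, lower bounds, Wiener chaos.

## I. INTRODUCTION

Terrestrial broadcast and underwater acoustic links often consist of a few echoes spread over a long interval. Compressed sensing estimates such channels from short training sequences. One would like the equalizer to be sparse too, so that it can be learned and stored as economically as the channel.

Mileounis *et al.* [1] developed an adaptive greedy algorithm for sparse nonlinear ARMA (NARMA) channels. They also showed that, when the current input enters linearly, solving the channel equation for that input gives an inverse with the same sparsity. One sparse regression therefore yields both the channel and its inverse. However, the inverse divides the noise by the gain of the first path, which may carry only a $1/s$ fraction of the energy. It is natural to ask whether a somewhat larger regression, with $s^2$ or $s^{10}$ terms and possibly nonlinear ones, can remove this loss.

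Earlier work on sparse equalizers is mainly algorithmic. Lopez and Singer [2] and Kutz and Raphaeli [3] gave rules for placing taps. Rontogiannis and Berberidis [4] derived sparse approximations to the decision-feedback equalizer (DFE) of a sparse channel. Feng [5] examined the intrinsic sparsity of zero-forcing and minimum mean square error (MMSE) equalizers, and designed sparse ones by $\ell_0$ minimization. Al-Abbasi *et al.* [6] reduced the design to sparse approximation and studied the coherence of the dictionaries. On the negative side, Mietzner *et al.* [7] observed that prefiltering normally destroys the sparse structure of a channel. Polynomial-expansion receivers [8] have been analyzed as a function of their degree, which restricts the form of the filter rather than its number of taps. I know of no earlier asymptotic converse for random sparse channels that covers every choice of taps.

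This paper gives such a converse, together with a matching construction, for Rayleigh paths with uniform delays and Gaussian symbols. In the regime of Theorem 2, each further factor $s^2$ in the number of samples adds only one power of $\ln\rho$ to the output signal-to-interference-plus-noise ratio (SINR). The rate is then $K\ln\ln\rho+O(1)$, compared with $\ln\rho+O(1)$ for a dense equalizer. The converse allows nonlinear processing and error-free feedback of unlimited length.

Section II sets up the problem and reviews the sparse and dense benchmarks. Section III states the two theorems, and Section IV derives their consequences for sparse inversion. Section V concludes. The theorems are proved in the Appendices.

## II. SPARSE AND DENSE CHANNEL INVERSION

Consider the channel

$$y_i=\sum_{j=1}^s h_jx_{i-d_j}+\eta_i,\qquad H(z)=\sum_{j=1}^s h_jz^{d_j}. \tag{1}$$

The gains $h_j$ are $\mathcal{CN}(0,1/s)$ and the delays $d_j$ are uniform on $\{0,\dots,M-1\}$. The symbols $x_i$ are $\mathcal{CN}(0,1)$, and the noise samples $\eta_i$ are $\mathcal{CN}(0,1/\rho)$ with $\rho\ge1$. All these variables are independent. This is a linear, time-invariant version of the random-ray model of [1, Sec. IV-C]. For a Laurent polynomial $F=\sum_kF_kz^k$, write $\|F\|^2=\sum_k|F_k|^2$.

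**Definition 1.** *A $t$-sample equalizer knows the channel and all $x_i$ with $i<0$. It reads at most $t$ of the samples $y_k$, $k\in\mathbb Z$, choosing each position in the light of what it has seen. It then outputs a measurable estimate of $x_0$. For a given channel, $\Gamma_t$ is the reciprocal of the infimum of the mean square error (MSE) over these equalizers.*

The unbiased output SINR is $\Gamma_t-1$, and the corresponding rate is $\ln\Gamma_t$. A NARMA regression of $x_0$ on received samples and true past symbols, with $k$ terms of degree at most $p$, is a $kp$-sample equalizer. For a linear DFE with fixed tap positions only second moments matter, so our bounds apply to it for any white symbols of unit power.

### A. The exact sparse inverse

Let $b_0$ be the coefficient of $H$ at its smallest delay $d$. The inverse of [1, Eq. (12)] subtracts the past symbols from $y_d$ and divides by $b_0$. It reads one sample and has MSE $1/(\rho|b_0|^2)$. When the smallest delay is unique, $s|b_0|^2$ is a standard exponential variable. The noise is thus amplified by a factor of order $s$.

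### B. The dense equalizer

Let $I_\infty=\int\ln(1+\rho|H|^2)$, where integrals are averages over the unit circle. Salz [9] showed that the infinite-length MMSE-DFE has MSE $e^{-I_\infty}$. The following benchmark uses only standard arguments. Here $\gamma$ is Euler's constant.

**Proposition 1.** *For $t>M$, we have $\ln\Gamma_t\ge(1-M/t)I_\infty$. As $s,M\to\infty$, we have $\ln\rho-\gamma-o(1)\le I_\infty\le\ln\rho+O(1)$ in probability.*

*Proof.* Let $m_k$ be the MMSE of $x_0$ given the past and $y_0,\dots,y_{k-1}$. By the chain rule, the mutual information between $x_0,\dots,x_{t-1}$ and $y_0,\dots,y_{t-1}$, given the past, is $\sum_{k\le t}\ln(1/m_k)\le t\ln\Gamma_t$.

Revealing the last $M$ of these symbols can only lower this information. It then equals the log-determinant of the Toeplitz matrix of order $t-M$ with symbol $1+\rho|H|^2$. This is at least $(t-M)I_\infty$, since every finite-order prediction error is at least the geometric mean of the spectrum.

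Given the delays, $H(z)$ is $\mathcal{CN}(0,1)$ for each $|z|=1$. So $\ln|H(z)|^2$ has mean $-\gamma$ and variance $\pi^2/6$. Its Hermite expansion has no linear term, so its covariance at $z$ and $z'$ is at most $(\pi^2/6)\,|s^{-1}\sum_j(z/z')^{d_j}|^2$. Averaging gives

$$\operatorname{Var}\int\ln|H|^2\le\frac{\pi^2}{6}\Big(\frac1s+\frac1M\Big).$$

This proves the lower bound on $I_\infty$. The upper bound follows from Jensen's inequality and $\mathbb E\|H\|^2=1$. ∎

## III. LIMITS OF SPARSE EQUALIZERS

Throughout, $C$ denotes an absolute constant whose value may change between formulas.

### A. A non-asymptotic converse

**Theorem 1.** *Let $K\ge1$ and $2\le n\le M/4$ be integers, and let $\delta\in(0,1)$. With probability at least $1-\delta-2ne^{-s/(Cn)}$ over the channel (1),*

$$\Gamma_t\le\frac{(CK^3\ln n)^K}{\delta}\Big(1+\frac\rho n+\rho\,\Xi\Big),\qquad \Xi:=\sqrt{t\Big[\Big(\frac ns\Big)^{2K+1}+\frac nM\Big]}. \tag{2}$$

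The proof is in Appendix A. It constructs a pattern of present and future symbols that has little energy and changes $x_0$ by one. The channel response to this pattern has two parts. One is below the noise. The other is spread over so many positions that no $t$ samples capture much of it. The parameter $n$ is the resolution at which the construction distinguishes delays.

### B. The exact law

**Theorem 2.** *Fix an integer $K\ge1$ and $\theta>0$. Let $s\to\infty$ and $\rho\to\infty$ with $\ln\rho=o(\ln s)$, and suppose that*

$$s^{2K-1}\le t\le s^{-\theta}\min(s^{2K+1},M).$$

*Then, in probability over the channel (1),*

$$\Gamma_t=(1+o(1))\,\frac{(\ln\rho)^K}{K!}. \tag{3}$$

*A linear DFE with at most $s^{2K-1}$ feedforward taps and $s^{2K}$ feedback taps attains this value.*

The proof is in Appendix B. For $K=1$ the optimal receiver is essentially a matched filter in which each path is weighted by the reciprocal of its delay. A late path suffers interference from future symbols through all earlier paths, and these weights make every octave of delays equally useful. Theorem 2 says that, when $M\ge s^3$, this $s$-tap filter cannot be improved asymptotically even with $s^{2.99}$ samples and nonlinear processing.

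## IV. CONSEQUENCES FOR SPARSE INVERSION

### A. A fixed fraction of the rate

**Corollary 1.** *Fix $\kappa\in(0,1)$. Let $\rho\to\infty$ with $s\ge\rho^4$ and $M\ge\rho^3$. With probability tending to one, $\Gamma_t\ge\rho^\kappa$ requires*

$$t>\min\big(M/\rho^3,\ s^{K}\big),\qquad K=\Big\lfloor\frac{\kappa\ln\rho}{5\ln\ln\rho}\Big\rfloor,$$

*whereas $t=\lceil2M/(1-\kappa)\rceil$ suffices.*

*Proof.* Take $n=\lceil\rho\rceil$, and let $t$ be the integer part of the displayed minimum. For large $\rho$ we have $n/s\le s^{-1/2}$ and $\rho^2\le s^{1/2}$. Hence $\rho^2\Xi^2\le3$, and the last factor in (2) is less than $4$. Also $(CK^3\ln n)^K\le(\ln\rho)^{4K}\le\rho^{4\kappa/5}$. Now take $\delta=4\rho^{-\kappa/5}$. Sufficiency follows from Proposition 1. ∎

If $M$ is polynomial in $s$, the minimum is eventually $M/\rho^3$. In this regime, the number of samples needed is determined by the delay spread up to a power of $\rho$, however much smaller the number of paths is.

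### B. Near-optimality of the exact sparse inverse

**Corollary 2.** *Fix $A>0$ and $\varepsilon\in(0,1)$. Let $s\to\infty$ with $1\le t\le s^A$ and $M\ge ts^3$, and let $\rho\ge1$ depend on $s$ arbitrarily. With probability tending to one,*

$$\Gamma_t\le s^{\varepsilon}(1+\rho/s).$$

*Proof.* Take $n=\lceil s^{1-\varepsilon/2}\rceil$ and a fixed $K$ with $(2K+1)\varepsilon/2>A+2$. Then $\Xi=O(1/n)$. Apply (2) with $\delta=1/\ln s$. ∎

For $\rho\ge s$, the one-sample inverse of [1] is therefore within a factor $s^{o(1)}$ of every equalizer covered by Corollary 2. By Proposition 1, a dense equalizer improves on it by a factor of order $s$.

## V. CONCLUSIONS

For random Rayleigh multipath, exact inversion preserves sparsity, but inversion with little noise amplification does not in the regimes above. Theorem 2 gives the loss with its leading constant.

The bounds count the received samples on which an estimate depends. They are not bounds on arithmetic, since recursive, cascaded and block receivers can reuse intermediate results. Nonlinear detectors that exploit a finite alphabet are also outside their scope. It remains open whether the exponent in Corollary 1 can be raised from order $\ln\rho/\ln\ln\rho$ to order $\ln\rho$.

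## APPENDIX A: PROOF OF THEOREM 1

### 1) A genie bound

For a Laurent polynomial $F$, let $\tau_t(F)$ be the sum of the $t$ largest values of $|F_k|^2$. The first lemma is a Bayesian Cramér–Rao bound in a single direction.

**Lemma 1.** *If $v=1+\sum_{k>0}v_kz^k$ is a polynomial, then $\Gamma_t\le\|v\|^2+\rho\,\tau_t(Hv)$.*

*Proof.* Decompose the symbol sequence orthogonally as $x=\xi v+x^\perp$. Then $\xi\sim\mathcal{CN}(0,\|v\|^{-2})$ is independent of $x^\perp$. Reveal $x^\perp$, which contains all past symbols. Estimating $x_0$ is now equivalent to estimating $\xi$, and reading $y_k$ is equivalent to observing $\xi(Hv)_k+\eta_k$.

The positions are chosen from known quantities, so their choice adds no factor to the likelihood. After a set $\Omega$ has been read, the posterior of $\xi$ is Gaussian with precision $\|v\|^2+\rho\sum_{k\in\Omega}|(Hv)_k|^2$. ∎

### 2) Reduction to a finite linear system

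For $0\le a<n$, let cell $a$ consist of the integers in $[aM/n,(a+1)M/n)$. The *label* of a path is the cell containing its delay. Let $\mu_a$ be the fraction of paths with label $a$. Call the labels *balanced* if $1/(2n)\le\mu_a\le3/(2n)$ for all $a$.

Each cell has between $3M/(4n)$ and $5M/(4n)$ elements. By the Chernoff bound, the labels are balanced except with probability $2ne^{-s/(Cn)}$. We condition on balanced labels. The delays are then independent and uniform in their cells.

On the unit circle, define

$$Z_a=\sum_{j\text{ with label }a}h_jz^{d_j},\qquad Y_b=\overline{Z_{b-1}}/\mu_{b-1}\quad(1\le b\le n).$$

Then $H=\sum_aZ_a$. All exponents of $Z_a$ are at least $aM/n$, and all exponents of $Y_b$ exceed $-bM/n$.

For fixed $z$ and fixed delays, the $Z_a$ are independent $\mathcal{CN}(0,\mu_a)$ variables. A polynomial $F$ in the $Z_a$ and $Y_b$ thus has a Gaussian $L^2$ norm $\|F\|_G$ that depends only on the labels. It is also a Laurent polynomial in $z$, and Parseval's identity gives $\mathbb E\|F\|^2=\|F\|_G^2$.

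We use the following standard facts about Wick products, which are denoted by colons [10, Chs. 3 and 5].

- **(W1)** For a monomial $\Pi$, the product $Z_c\,{:}\Pi{:}$ equals ${:}Z_c\Pi{:}$ plus the sum of the Wick monomials obtained by deleting one factor $Y_{c+1}$ from $\Pi$.
- **(W2)** ${:}\Pi{:}$ is a linear combination of ordinary monomials obtained from $\Pi$ by deleting zero or more pairs $Z_cY_{c+1}$.
- **(W3)** Given the delays, distinct Wick monomials are uncorrelated, even at different points of the circle. The values of ${:}\prod_aZ_a^{\alpha_a}\bar Z_a^{\alpha'_a}{:}$ at $z$ and at $1$ have inner product $\prod_a\alpha_a!\,\alpha'_a!\,r_a(z)^{\alpha_a}\overline{r_a(z)}^{\,\alpha'_a}$. Here $r_a(z)=s^{-1}\sum_{j\text{ with label }a}z^{d_j}$.
- **(W4)** A polynomial $F$ of degree at most $r$ in Gaussian variables satisfies $\|F\|_{L^q}\le(q-1)^{r/2}\|F\|_{L^2}$ for $q\ge2$.

Let $\mathcal A=\{1,\dots,n-1\}$ and $\mathcal B=\{1,\dots,n\}$. For a tuple $\mathbf a$, let $|\mathbf a|$ be the sum of its entries, and let $\mathbf a\setminus i$ be the tuple with entry $i$ deleted. A *kernel* is a real function $f(\mathbf a,\mathbf b)$ on $\mathcal A^p\times\mathcal B^q$ that is symmetric in each tuple. Put

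$$J(f)=\frac1{p!\,q!}\sum_{\mathbf a,\mathbf b}f(\mathbf a,\mathbf b)\,{:}\prod_iZ_{a_i}\prod_iY_{b_i}{:}\,.$$

By (W3),

$$\|J(f)\|_G^2=\frac1{p!\,q!}\sum_{\mathbf a,\mathbf b}f(\mathbf a,\mathbf b)^2\,\frac{\prod_i\mu_{a_i}}{\prod_i\mu_{b_i-1}}. \tag{4}$$

Call $f$ *admissible of order $m$* if $p=q=m$ and $f$ vanishes unless $|\mathbf b|\le|\mathbf a|$. For a function $\varphi(c;\mathbf a,\mathbf b)$ with $c\in\mathcal A$, and for a kernel $f$, define

$$(S\varphi)(\mathbf a,\mathbf b)=\sum_i\varphi(a_i;\mathbf a\setminus i,\mathbf b),\qquad (Df)(\mathbf a,\mathbf b)=\sum_{e\in\mathcal B}f(\mathbf a,(\mathbf b,e)).$$

In the expression $Sf$, we regard $f$ as a function that does not depend on $c$.

**Lemma 2.** *Let $f_0=1$, and let $f_m$ be admissible of order $m$ for $1\le m\le K$. Suppose that*

$$Df_{m+1}=-Sf_m\qquad(0\le m<K). \tag{5}$$

*Put $V=\sum_{m=0}^KJ(f_m)$. Then, conditionally on balanced labels,*

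$$\mathbb E\,\Gamma_t\le\|V\|_G^2\big(1+3\rho/n+(CK)^K\rho\,\Xi\big).$$

*Proof.* Deleting a pair $Z_cY_{c+1}$ increases $|\mathbf a|-|\mathbf b|$ by one. So for $m\ge1$, every ordinary monomial in $J(f_m)$ is nonconstant and satisfies $|\mathbf a|\ge|\mathbf b|$, by (W2). It contains a factor $Y_b$, so all its exponents are positive. Thus Lemma 1 applies to $V$.

By (W1) and (5),

$$HV={:}Z_0V{:}+\sum_{m=0}^KJ(Sf_m)+\sum_{m=1}^KJ(Df_m)={:}Z_0V{:}+G,\qquad G:=J(Sf_K).$$

No Wick monomial of $V$ has a factor $Z_0$, so $\|{:}Z_0V{:}\|_G^2=\mu_0\|V\|_G^2$. Cauchy–Schwarz and (4) give $\|G\|_G^2\le(K+1)\|V\|_G^2$. Moreover,

$$\tau_t(HV)\le2\|{:}Z_0V{:}\|^2+2\tau_t(G).$$

It remains to bound $\mathbb E\,\tau_t(G)$.

Put $r=2K+1$ and fix the delays. Rotating $z$ only rotates the phases of the gains. Hence the coefficients $G_k$ are uncorrelated, and $\mathbb E_h\,G(z)\overline{G(1)}=\sum_k\mathbb E_h|G_k|^2z^k$.

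By (W3), the sequence $\mathbb E_h|G_k|^2$ is therefore $\|G\|_G^2$ times a mixture of probability distributions, with weights that depend only on the labels. Each component is the law of

$$d_{j_1}+\dots+d_{j_{K+1}}-d_{j_{K+2}}-\dots-d_{j_r},$$

where the indices are independent and uniform among the paths with prescribed labels.

Two independent copies of this sum agree exactly when one sum of $r$ delays equals another sum of $r$ delays. The two multisets of indices coincide with probability at most $r!(2n/s)^r$. If they differ, the equality is a nontrivial linear equation in the delays. It then holds with probability at most $2n/M$ over the delays.

By (W4) and convexity of the square,

$$\mathbb E\sum_k|G_k|^4\le9^r\|G\|_G^4\big(r!(2n/s)^r+2n/M\big).$$

Since $\tau_t(G)\le(t\sum_k|G_k|^4)^{1/2}$, we obtain $\mathbb E\,\tau_t(G)\le(CK)^K\,\Xi\,\|V\|_G^2$. ∎

### 3) Solving the system

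Set $\beta=4K$. Let $W(u)=\binom{u+\beta}{\beta}$ for $u\ge0$, and $W(u)=0$ for $u<0$. For tuples with $\Delta:=|\mathbf a|-|\mathbf b|\ge0$, define

$$w(\mathbf a,\mathbf b)=\frac{W(\Delta)}{W(|\mathbf a|)}=\prod_{i=1}^\beta\frac{\Delta+i}{|\mathbf a|+i}\le1. \tag{6}$$

Appending an entry to $\mathbf a$ cannot decrease $w$. For admissible $f$ of order $m$, put

$$N(f)=\frac1{m!^2}\sum f^2,\qquad N_w(f)=\frac1{m!^2}\sum\frac{f^2}{w}\ge N(f).$$

The next proof uses Garland's local-to-global method [11]. The weight $W$ is chosen to make the negative local eigenvalues small. These eigenvalues are found by the familiar device of applying a Markov kernel to polynomials, as in [12].

**Lemma 3.** *Let $0\le m<K$. Let $\varphi$ be a real function on $\mathcal A\times\mathcal A^m\times\mathcal B^m$ that is symmetric in each tuple and vanishes unless $c+|\mathbf a|-|\mathbf b|\ge1$. Then there is an admissible $F$ of order $m+1$ with $DF=S\varphi$ and*

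$$N_w(F)\le\frac{15K^2}{m!^2}\sum_{c,\mathbf a,\mathbf b}\frac{\varphi(c;\mathbf a,\mathbf b)^2}{(c+|\mathbf a|-|\mathbf b|)\,w((\mathbf a,c),\mathbf b)}. \tag{7}$$

*Proof.* Fix $\mathbf a\in\mathcal A^{m+1}$ and put $\sigma=|\mathbf a|\le Kn$. For a tuple $\mathbf b$ write $u=\sigma-|\mathbf b|$. Define

$$W_1(u)=\sum_{e\ge1}W(u-e)=\frac{uW(u)}{\beta+1}.$$

Let $\mathcal P$ be the space of real symmetric functions on $\mathcal B^m$ supported on $u\ge1$. For $p\in\mathcal P$ and $\mathbf b\in\mathcal B^{m+1}$, put $p^+(\mathbf b)=\sum_ip(\mathbf b\setminus i)$. Let

$$Q(p)=\sum_{\mathbf b\in\mathcal B^{m+1}}W(u)\,p^+(\mathbf b)^2.$$

Expanding the square gives

$$\frac{Q(p)}{m+1}=\sum_{\mathbf b\in\mathcal B^m}\big(W_1(u)-W_1(u-n)\big)p(\mathbf b)^2+m\sum_{\mathbf b\in\mathcal B^{m-1}}\sum_{e,e'\in\mathcal B}W(u-e-e')\,p(\mathbf b,e)\,p(\mathbf b,e'). \tag{8}$$

The second term is absent when $m=0$.

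In the first term, $W_1(u-n)=0$ if $u\le n$. If $u>n$, then

$$\frac{W_1(u-n)}{W_1(u)}=\prod_{i=0}^{\beta}\Big(1-\frac n{u+i}\Big)\le\exp\Big(-\frac{n(\beta+1)}{Kn+\beta}\Big)\le e^{-4/3}<\frac13.$$

For the second term, fix $\mathbf b\in\mathcal B^{m-1}$ with $u\ge2$. On $\{1,\dots,u-1\}$, the Markov kernel $W(u-e-e')/W_1(u-e)$ is reversible with respect to the weights $W_1(u-e)$. Vandermonde's convolution gives

$$\sum_{e'\ge1}\binom{e'-1}{k}\frac{W(u-e-e')}{W_1(u-e)}=\frac{(u-e-1)\cdots(u-e-k)}{(\beta+2)\cdots(\beta+k+1)}.$$

So this kernel acts triangularly on polynomials. Its eigenvalues are

$$\frac{(-1)^kk!}{(\beta+2)\cdots(\beta+k+1)}\ge-\frac1{\beta+2},\qquad0\le k\le u-2.$$

Extend $p$ by zero to entries larger than $n$. The second term of (8) is then at least $-\frac m{\beta+2}\sum W_1p^2\ge-\frac14\sum W_1p^2$. Consequently,

$$Q(p)\ge\frac{m+1}{3}\sum W_1p^2. \tag{9}$$

The map $p\mapsto D(Wp^+)$ sends $\mathcal P$ to itself and satisfies $\langle D(Wp^+),p\rangle=Q(p)/(m+1)$. By (9) it is invertible. Choose $p$ with $D(Wp^+)=q:=(S\varphi)(\mathbf a,\cdot)$, and set $F(\mathbf a,\cdot)=Wp^+$. Uniqueness of $p$ makes $F$ symmetric in $\mathbf a$, and the factor $W$ makes it admissible.

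We have $\sum_{\mathbf b}F^2/W=Q(p)=(m+1)\langle q,p\rangle$. Cauchy–Schwarz and (9) now give

$$\sum_{\mathbf b}\frac{F^2}{W}\le3(m+1)(\beta+1)\sum_{\mathbf b}\frac{q^2}{uW(u)}.$$

Multiply by $W(\sigma)$, use $q^2\le(m+1)\sum_i\varphi(a_i;\mathbf a\setminus i,\mathbf b)^2$, and sum over $\mathbf a$. Dividing by $(m+1)!^2$ gives (7), because $3(m+1)(\beta+1)\le15K^2$. ∎

Let $\ell=\sum_{c<n}1/c\le3\ln n$. Suppose that $f$ is admissible of order $m<K$, and take $\varphi=-f$ in Lemma 3. The denominator in (7) is at least $c\,w(\mathbf a,\mathbf b)$. We obtain an admissible $F$ with

$$DF=-Sf,\qquad N_w(F)\le15K^2\ell\,N_w(f). \tag{10}$$

Iterating (10) from $f_0=1$ solves (5), with $N(f_m)\le(15K^2\ell)^m$. By (4) and balance,

$$\|V\|_G^2\le\sum_{m=0}^K3^mN(f_m)\le2(135K^2\ln n)^K.$$

Lemma 2 and Markov's inequality prove Theorem 1. ∎

## APPENDIX B: PROOF OF THEOREM 2

Take $n=\lceil\rho\ln\rho\rceil=s^{o(1)}$, and put $\Lambda=(\ln\rho)^K/K!$. The hypotheses imply $M\ge s^{1+\theta}$. So, with probability tending to one, $\mu_a=(1+o(1))/n$ uniformly in $a$. We condition on such labels and prove that

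$$\mathbb E\,\Gamma_t\le(1+o(1))\Lambda,\qquad\mathbb E\,\Gamma_t^{-1}\le(1+o(1))/\Lambda. \tag{11}$$

For $\Theta=\Gamma_t/\Lambda$, these bounds give $\mathbb E(\Theta^{1/2}-\Theta^{-1/2})^2\to0$, which implies (3).

### 1) The converse

We have $\rho/n\to0$ and $\rho\,\Xi\le s^{-\theta/2+o(1)}\to0$. By Lemma 2 and (4), it suffices to solve (5) with $\sum_mN(f_m)\le(1+o(1))\ell^K/K!$. We build an explicit main term and use Lemma 3 only for a correction.

Fix $\varepsilon\in(0,1/4)$. Implied constants in this subsection depend on $K$ and $\varepsilon$.

Let $f$ be admissible of order $m<K$, and write $\sigma=|\mathbf a|$ for $\mathbf a\in\mathcal A^m$. Call $c\in\mathcal A$ *far* if $c\ge(\sigma+1)/\varepsilon$. In that case, let $E$ be the set of integers in $(\sigma,(1-\varepsilon)c]$. Its size satisfies $|E|\ge(1-2\varepsilon)c$. Put

$$\psi(c,e;\mathbf a,\mathbf b)=-\frac{f(\mathbf a,\mathbf b)}{|E|}\,\mathbf 1\{c\text{ far},\ e\in E\}.$$

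Define a kernel of order $m+1$ by

$$(Xf)(\mathbf a,\mathbf b)=\sum_{i,j}\psi(a_i,b_j;\mathbf a\setminus i,\mathbf b\setminus j).$$

In a nonzero term, $c$ and $e$ are the unique largest entries of their tuples. So at most one term of the sum is nonzero. On the support of $Xf$, the difference of the two tuple sums is at least $\varepsilon c$, and the first sum is at most $2c$. Hence $Xf$ is admissible, and (6) gives $w\ge(\varepsilon/2)^\beta$ on its support.

Let $g_m=X^m1$. Appending a far entry $c$ to $\mathbf a$ multiplies $\frac1{m!}\sum_{\mathbf b}g_m(\mathbf a,\mathbf b)^2$ by $1/|E|$. Therefore

$$N(g_m)\le\sum_{1\le c_1<\dots<c_m<n}\ \prod_{i=1}^m\frac1{(1-2\varepsilon)c_i}\le\frac{\ell^m}{(1-2\varepsilon)^m\,m!},\qquad N_w(g_m)=O(\ell^m). \tag{12}$$

Next we compute the error in (5). In $D(Xf)$, separate the terms according to whether the summed entry plays the role of $e$. This gives $D(Xf)+Sf=S(\varphi_1+\varphi_2)$, where

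$$\varphi_1(c;\mathbf a,\mathbf b)=f(\mathbf a,\mathbf b)\,\mathbf 1\{c\text{ not far}\},$$

$$\varphi_2(c;\mathbf a,\mathbf b)=-\sum_{j=1}^m\frac{(Df)(\mathbf a,\mathbf b\setminus j)}{|E|}\,\mathbf 1\{c\text{ far},\ b_j\in E\}.$$

We claim that the right side of (7) is $O(N_w(f))$ for each of these functions.

For $\varphi_1$, put $\Delta=\sigma-|\mathbf b|\ge0$. By (6), the ratio $w(\mathbf a,\mathbf b)/w((\mathbf a,c),\mathbf b)$ is a product of $\beta$ factors, each at most one. When $c$ is not far, the first factor is at most $(1+1/\varepsilon)(\Delta+1)/(\Delta+c+1)$. The claim follows from

$$\sum_{c\ge1}\frac{\Delta+1}{(\Delta+c)(\Delta+c+1)}=1.$$

On the support of $\varphi_2$, we have $c+\sigma-|\mathbf b|\ge\varepsilon c$ and $w((\mathbf a,c),\mathbf b)\ge(\varepsilon/2)^\beta$. The sum defining $Df$ has at most $\sigma$ nonzero terms, so Cauchy–Schwarz gives

$$\sum_{\mathbf b}\varphi_2(c;\mathbf a,\mathbf b)^2=O(\sigma/c)\sum_{\mathbf b}f(\mathbf a,\mathbf b)^2.$$

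The claim follows from $\sum_{c>\sigma}\sigma/c^2\le1$.

Lemma 3 thus supplies an admissible correction $X'f$ with

$$D(Xf+X'f)=-Sf,\qquad N_w(X'f)=O(N_w(f)).$$

Set $\tilde g_0=0$. Let $\tilde g_{m+1}$ be $X'g_m$ plus the solution of $DF=-S\tilde g_m$ given by (10). Then $f_m=g_m+\tilde g_m$ solves (5). By induction, $N_w(\tilde g_m)=O(\ell^{m-1})$. Together with (12), this gives

$$\sum_{m=0}^KN(f_m)\le(1+o(1))\,(1-2\varepsilon)^{-K}\,\frac{\ell^K}{K!}.$$

Since $\ell\sim\ln\rho$ and $\varepsilon$ is arbitrary, the first bound in (11) follows.

### 2) The equalizer

For a Laurent polynomial $P$, form $\sum_kP_ky_{-k}$ and subtract the contribution of the past symbols. The MSE of this linear DFE is

$$\|[1-HP]_{\le0}\|^2+\|P\|^2/\rho, \tag{13}$$

where $[\,\cdot\,]_{\le0}$ keeps the nonpositive exponents.

Fix an integer $B\ge K$. Implied constants now depend on $K$ and $B$. Let $\omega=\exp\sqrt{\ln n}$ and $n_j=n^{(j-1)/B}$. For $1\le j\le B$, define

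$$P_j=\frac1{\lambda_j}\sum_{\omega n_j\le b\le n_{j+1}}\frac{Y_b}{b},\qquad\lambda_j=\sum_{\omega n_j\le b\le n_{j+1}}\frac1b=(1+o(1))\frac{\ln n}{B}.$$

By (W1),

$$HP_j=1+\frac1{\lambda_j}\sum_{\omega n_j\le b\le n_{j+1}}\ \sum_{a=0}^{n-1}\frac{{:}Z_aY_b{:}}{b}=1+R_j+T_j+L_j.$$

Here $R_j$ collects the terms with $n_j<a+1\le b$, and $T_j$ collects those with $a\ge b+Kn_j$. The remainder $L_j$ contains $O(n_j)$ values of $a$ for each $b$. By (W3),

$$\|R_j\|_G^2\le\frac{1+o(1)}{\lambda_j},\qquad\|L_j\|_G^2=O(1/\omega),\qquad\|P_j\|_G^2=O(n/\omega). \tag{14}$$

The $R_j$ have mean zero and involve disjoint sets of cells, so they are independent at each fixed $z$.

For a set $\Omega=\{j_1<\dots<j_K\}\subseteq\{1,\dots,B\}$, put

$$P_\Omega=\sum_{m=1}^K(-1)^{m-1}R_{j_1}\cdots R_{j_{m-1}}P_{j_m}.$$

Multiplying by $H$ and telescoping gives

$$1-HP_\Omega=(-1)^K\prod_{j\in\Omega}R_j+\sum_{m=1}^K(-1)^mR_{j_1}\cdots R_{j_{m-1}}(T_{j_m}+L_{j_m}). \tag{15}$$

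Every exponent of $T_j$ exceeds $Kn_jM/n$. For $i<j$, every exponent of $R_i$ exceeds $-n_jM/n$. So the terms of (15) containing some $T_j$ have only positive exponents, and they do not contribute to (13).

By Hölder's inequality, (W4) and (14), the terms containing some $L_j$ have Gaussian norm $O(\omega^{-1/2})$. In the same way, $\|P_\Omega\|_G^2=O(n/\omega)$.

Let $P$ be the average of $P_\Omega$ over all $\binom BK$ sets. The products $\prod_{j\in\Omega}R_j$ are mutually orthogonal. Also, $\omega$ grows faster than every power of $\ln\rho$, while $n/\rho=O(\ln\rho)$. Hence the expectation of (13) is at most

$$(1+o(1))\,\frac{B^K}{\binom BK\,(\ln\rho)^K}.$$

Letting $B$ tend to infinity sufficiently slowly makes this $(1+o(1))/\Lambda$.

Finally, every exponent of $P$ is a sum of $K-1$ delays minus a sum of $K$ delays. Shorter expressions are included by adding and subtracting the same delay. So $P$ has at most $s^{2K-1}\le t$ taps, and $HP$ has at most $s^{2K}$. This proves the second bound in (11), and with it Theorem 2. ∎
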